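# ESTIMATORS OF LEAST ORDER FOR COMPLETELY OBSERVABLE UNCERTAIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Kravaris proved that a robustly completely observable function of the state of a robustly forward complete system can be estimated at any assigned rate. Their estimator uses one state for each output derivative involved. We show that, under the same hypotheses, a function with $l$ components needs only $l$ states, however many derivatives are involved. Our estimator consists of uncoupled scalar equations with linear output injection, and its state is the estimate. Its coefficients may grow with time, and consistent initialization is not claimed. The order $l$ cannot be lowered at sufficiently fast rates if the measured and estimated functions are time-invariant and $C^1$, with independent differentials at the origin. For robustly completely observable systems, under an additional hypothesis on the backward solutions, we characterize the least order exactly.

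## 1. Introduction

How many states does a dynamical system need in order to estimate a given function of the state of another? The question goes back to Luenberger [12], who estimated a scalar linear functional with an observer whose order is the observability index minus one. Darouach [3] found the rank conditions under which $l$ linear functionals admit a linear time-invariant observer of order $l$. Linear time-varying systems are treated in [14].

For nonlinear systems, functional observers with linear error dynamics were studied in [10]. The local design in [9] has order equal to an index that counts output derivatives. The observer of Andrieu and Praly [1] has up to $2n+2$ states per output, where $n$ is the dimension of the plant. Levant's differentiator [11] uses $m+1$ states to obtain the $m$-th derivative of a signal.

Our starting point is the work of Karafyllis and Kravaris [8] on robustly forward complete uncertain systems

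$$\dot x=f(t,x,d),\quad y=h(t,x),\qquad x\in\Re^n,\ y\in\Re^k,\ d(t)\in D. \tag{1.1}$$

They call a function $\theta(t,x)\in\Re^l$ robustly completely observable if it is a continuous function of $t$, $y$ and $m$ generalized output derivatives, arranged in $p$ chains. For every weight $\phi$, their Theorem 3.1 gives an estimator

$$\dot z=\kappa(t,z,y),\quad \bar\theta=P(t,y,z),\qquad z\in\Re^r, \tag{1.2}$$

such that $\phi(t)|\bar\theta(t)-\theta(t,x(t))|\to0$. Its order is $r=m+p$.

We determine how far this order can be reduced. Under the same hypotheses, the estimator can be taken in the form

$$\dot z_i=F_i(t,z_i)+b_i(t)'y,\quad i=1,\dots,l,\qquad \bar\theta=z. \tag{1.3}$$

Thus **a robustly completely observable scalar function needs only one state**. No derivative of $y$ is kept in a separate variable, and no reconstruction map is needed.

We also prove matching lower bounds. If $(h,\theta)$ is time-invariant and is a $C^1$ submersion at the origin, then $l$ is the least order for all sufficiently large weights. If the whole state is robustly completely observable and a hypothesis on the backward solutions holds, the least order equals the number of additional continuous sensors that would make a memoryless estimate possible. For the full state, the worst-case least order is exactly $n$.

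The use of estimators rather than observers matters here. Unlike the observers of [1,3,9,10,12], system (1.3) need not reproduce $\theta$ exactly from a suitable initial state. As in [8], its coefficients may be unbounded in time. For autonomous plants evolving in a given ball, however, any fixed accuracy is attained with bounded periodic coefficients and a positive noise margin.

The difficulty is that a single real variable must hold the current estimate while it computes the next one. We use its position on a grid for the first task and its small displacement from the grid for the second. The order-preserving property of scalar equations controls the solutions that lie between grid points.

Several ingredients have precedents:

* Differentiation by integration over short windows is classical; see [5].
* Adding a computed value to a register with arbitrary contents is an idea of Ben-Or and Cleve [2].
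* Approximation with one working variable and repeated access to the input appears in Hanin and Sellke [6].
* Transport by a switched periodic potential is the principle of the flashing ratchet [13].
* The Borsuk–Ulam theorem [7] is used as in the theory of continuous widths [4].

Section 2 contains the definitions and three lemmas. Section 3 gives the construction (Theorem 3.1), the lower bound (Theorem 3.4), the characterization of the least order (Theorem 3.5) and examples.

**Notation**

* $|x|$ is the Euclidean norm, $x'$ is the transpose, and $\Re^+=[0,+\infty)$.
* $D$ is a nonempty compact subset of a Euclidean space, and $M_D$ is the set of measurable maps $\Re^+\to D$.
* $x(t,t_0,x_0;d)$ is the solution of (1.1) with $x(t_0)=x_0$.
* $K^+$ is the set of positive continuous functions on $\Re^+$, and $KL$ is the usual class of comparison functions.
* For $g(t,x)$ of class $C^1$, we write $Lg:=\frac{\partial g}{\partial t}+\frac{\partial g}{\partial x}f(t,x,d)$.
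* A quantity evaluated along solutions **tends to zero robustly** if it tends to zero as $t\to+\infty$, uniformly for $d\in M_D$ and for initial times and states in any bounded set.

## 2. Definitions and Preliminary Technical Results

The lemmas of this section are proved in the Appendix.

We keep the standing hypotheses of [8]. The maps $f$ and $h$ are continuous and vanish at $x=0$. The map $f$ is locally Lipschitz in $x$, uniformly for $d\in D$ and bounded $t$. System (1.1) is **Robustly Forward Complete (RFC)**: solutions with initial data in a bounded set are bounded on bounded time intervals, uniformly in $d$. The function $\theta:\Re^+\times\Re^n\to\Re^l$ is continuous, with $\theta(t,0)=0$.

**Definition 2.1 ([8])** *Let $\psi_j,a_j,\varphi_{i,j}$ be continuous real functions of $(t,y)$, for $j=1,\dots,p$ and $i=1,\dots,m_j$. Assume that $\inf a_j>0$, that $\psi_j(t,0)=\varphi_{i,j}(t,0)=0$, and that $\varphi_{i,j}(t,h(t,x))$ is locally Lipschitz in $x$. Assume also that the functions*

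$$y_{0,j}:=\psi_j(t,h(t,x)),\qquad y_{i,j}:=\frac{Ly_{i-1,j}+\varphi_{i,j}(t,h(t,x))}{a_j(t,h(t,x))} \tag{2.1}$$

*are of class $C^1$ and independent of $d$. Let $\mathcal Dy$ be the vector of the $y_{i,j}$ with $i\ge1$.*

*The function $\theta$ is **robustly completely observable** if, for some such data, $\theta=\Psi(t,h,\mathcal Dy)$ with $\Psi$ continuous and $\Psi(t,0,0)=0$. The system is robustly completely observable if $\theta=x$ is.*

*The function $\theta$ is **robustly completely detectable** if there are a robustly completely observable $\theta^*$ and functions $\sigma\in KL$, $\beta\in K^+$ such that $|\theta-\theta^*|(t,x(t))\le\sigma(\beta(t_0)|x_0|,t-t_0)$ along all solutions.*

**Definition 2.2** *Let $\kappa$ and $P$ be continuous, with $\kappa(t,0,0)=0$ and $P(t,0,0)=0$. Let $\kappa(t,z,h(t,x))$ be locally Lipschitz in $z$, uniformly for bounded $(t,x)$, and let (1.1), (1.2) be RFC. Given $\phi\in K^+$, system (1.2) is a **$\phi$-estimator of order $r$** for $\theta$ if there are $\sigma\in KL$ and $\beta\in K^+$ such that all solutions satisfy*

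$$\phi(t)|\bar\theta(t)-\theta(t,x(t))|\le\sigma\big(\beta(t_0)|(x_0,z_0)|,\,t-t_0\big),\qquad t\ge t_0. \tag{2.2}$$

*For $\phi\equiv1$ it is called an **estimator**.*

Definition 2.7 of [8] also asks that $\kappa(t,z,h(t,x))$ be locally Lipschitz in $x$, which is not needed for uniqueness in a cascade. Our lower bounds therefore apply to all estimators in the sense of [8]. The maps $\kappa$ that we construct are $C^\infty$, so they meet this further requirement whenever $h$ is locally Lipschitz in $x$.

**Lemma 2.3** *Under the other conditions of Definition 2.2, estimate (2.2) holds for some $\sigma,\beta$ if and only if its left-hand side tends to zero robustly.*

The next notion describes what one scalar state can compute in a short time.

**Definition 2.4** *A **pulse** on an interval $I$ is an equation*

$$\dot\xi=F(t,\xi)+b(t)'y,\qquad \xi\in\Re, \tag{2.3}$$

*where $F$ and $b$ are $C^\infty$, with compact supports in $(\operatorname{int}I)\times\Re$ and $\operatorname{int}I$, respectively.*

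*A continuous real function $G(t,x,\xi)$ is **realizable** if, for every time $s\ge0$, range $R>0$ and tolerance $\varepsilon>0$, there is a pulse on $[s,s+\varepsilon]$ such that*

$$|\xi(s+\varepsilon)-G(s,x(s),\xi(s))|\le\varepsilon$$

*for all $d\in M_D$ and all solutions of (1.1), (2.3) with $|x(s)|\le R$ and $|\xi(s)|\le R$. A continuous real function $g(t,x)$ is **writable** if $\xi+g(t,x)$ is realizable.*

**Lemma 2.5**

*(i) The components of $h$ are writable.*

*(ii) If $g_1,\dots,g_N$ are writable and $\Phi\in C^0(\Re^+\times\Re^N)$, then $\Phi(t,g_1,\dots,g_N)$ is writable.*

*(iii) If $g$ is writable and of class $C^1$, and $Lg$ is independent of $d$, then $Lg$ is writable.*

*Consequently, each component of a robustly completely observable function is writable.*

A pulse may take $\xi$ far from its final value. We therefore shrink it and place a copy at every point of a grid.

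Fix $\eta\in(0,1]$, $B>0$ and $A\ge B+4$, and put

$$\lambda:=\frac{\eta}{4A},\qquad \Lambda:=2\log\cot\frac{\pi\lambda}{2},\qquad \Gamma_i:=\eta(i+2\mathbb Z). \tag{2.4}$$

Let $S$ be a smooth, odd, non-decreasing function with bounded derivative, such that $|S|\le B+4$ and $S(z)=z$ for $|z|\le B+3$.

Divide an interval $[T_0,T_1]$ into twelve equal consecutive intervals $I_0,\dots,I_{11}$. Let $\rho_j\ge0$ be smooth, with integral one and compact support in $\operatorname{int}I_j$. For $i=0,\dots,3$, let $(F_i,b_i)$ be a pulse on $I_{3i}$ with $F_i(t,\xi)=0$ for $|\xi|\ge A$. We call the following equation a **cycle**:

$$\begin{aligned}\dot z=\sum_{i=0}^3\Big\{&\lambda\sum_{\gamma\in\Gamma_i}F_i\Big(t,\frac{z-\gamma}{\lambda}\Big)+\lambda b_i(t)'y\\&-\lambda\rho_{3i+1}(t)S(z)+(-1)^i\frac{\eta\Lambda}{\pi}\rho_{3i+2}(t)\sin\frac{\pi z}{\eta}\Big\}.\end{aligned} \tag{2.5}$$

Each of its four steps writes a small multiple of the target value, subtracts the same multiple of the saturated current estimate, and amplifies the sign of the difference.

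**Lemma 2.6** *Let $y$ be bounded and measurable on $[T_0,T_1]$, and let $|c|\le B$. Suppose that:*

**(W)** *For each $i$, the two solutions of the pulse $(F_i,b_i)$ that start from $\pm\eta$ satisfy $|\xi|\le A$ on $I_{3i}$, and their increments over $I_{3i}$ differ from $c$ by at most $\eta$.*

*Then every solution of (2.5) satisfies, with $E:=\max\{|z(T_0)-c|,7\eta\}$,*

$$|z(T_1)-c|\le E-\tfrac32\eta,\qquad |z(t)-c|\le E+3\eta\quad\text{for }t\in[T_0,T_1]. \tag{2.6}$$

Finally, we introduce the static quantities that determine the least order.

**Definition 2.7** *Consider continuous maps $g:\Re^+\times\Re^n\to\Re^r$ and $P:\Re^+\times\Re^k\times\Re^r\to\Re^l$, with $g(t,0)=0$ and $P(t,0,0)=0$.*

*We say that **$r$ virtual outputs suffice** for $(\theta,\phi)$ if, for some such pair, the quantity*

$$\phi(t)\,|P(t,h(t,x),g(t,x))-\theta(t,x)| \tag{2.7}$$

*tends to zero robustly along the solutions of (1.1).*

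*If $h$ and $\theta$ do not depend on $t$, we denote by $\nu(h,\theta)$ the least $r\ge0$ for which some such pair satisfies $P(s,h(x),g(s,x))\to\theta(x)$ as $s\to+\infty$, uniformly on compact subsets of $\Re^n$.*

The number $\nu(h,\theta)$ does not involve the dynamics. Taking $g=\theta$ shows that it is at most $l$.

## 3. Main Results and Examples

We begin with the upper bound.

**Theorem 3.1** *If $\theta:\Re^+\times\Re^n\to\Re^l$ is robustly completely observable, then for every $\phi\in K^+$ it has a $\phi$-estimator of the form (1.3), with $F_i$ and $b_i$ of class $C^\infty$. If $\theta$ is robustly completely detectable, it has an estimator of this form.*

**Proof** Suppose first that $\theta$ is robustly completely observable. Its components can be treated separately, so let $l=1$.

For each integer $j\ge0$, let $\mathcal X_j$ be the family of solutions of (1.1) with $t_0\le j$, $|x_0|\le j$ and $d\in M_D$. By RFC, these solutions are bounded on $[j,j+1]$ by some $R_j\ge1$, and they have a common Lipschitz constant there. Choose a non-increasing sequence $\varepsilon_j\in(0,1]$ with

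$$\varepsilon_j\max_{[j,j+1]}\phi\le\frac1{j+1}. \tag{3.1}$$

Divide $[j,j+1]$ into $N_j$ equal intervals, with $N_j$ so large that:

* $N_j\varepsilon_{j+1}\ge1$;
* $(\varepsilon_{j+1}/\varepsilon_j)^{1/N_j}\ge13/14$;
* on each of these intervals, $\theta(t,x(t))$ varies by at most $\varepsilon_{j+1}/2$ for every $x\in\mathcal X_j$.

Assign to these intervals, in order, the numbers $\varepsilon_j(\varepsilon_{j+1}/\varepsilon_j)^{i/N_j}$, $i=0,\dots,N_j-1$. Enumerate the intervals for all $j$ as $[T_q,T_{q+1}]$, and call the assigned numbers $\eta_q$. Then

$$\eta_{q+1}\ge\tfrac{13}{14}\eta_q,\qquad \sum_q\eta_q=+\infty. \tag{3.2}$$

On $[T_q,T_{q+1}]\subset[j,j+1]$ we use a cycle with $\eta=\eta_q$. By Lemma 2.5, we can choose its four pulses to write $\theta$ at the left endpoints of the intervals $I_{3i}$, with range $R_j$ and with tolerance smaller than both $\eta_q/2$ and the length of $I_{3i}$.

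Let $B$ bound $|\theta(t,x)|$ for $t\in[j,j+1]$ and $|x|\le R_j$. The outputs of $\mathcal X_j$ are uniformly bounded on $[j,j+1]$. Hence some $A\ge B+4$ bounds both the $\xi$-supports of the four pulses and their solutions from $\pm\eta$. With these choices, (W) holds for every $x\in\mathcal X_j$, with $c=\theta(T_q,x(T_q))$.

Joining the cycles gives an equation $\dot z=F(t,z)+b(t)'y$ with smooth coefficients. Both $F$ and $\partial F/\partial z$ are bounded on bounded time intervals, so the cascade is RFC.

Fix an integer $J$, and consider initial data with $t_0,|x_0|,|z_0|\le J$. Then $x\in\mathcal X_j$ for all $j\ge J$. Put $e_q:=|z(T_q)-\theta(T_q,x(T_q))|$. For $T_q\ge J$, Lemma 2.6 gives

$$e_{q+1}\le\max\{e_q,7\eta_q\}-\tfrac12\eta_q, \tag{3.3}$$

$$|z(t)-\theta(t,x(t))|\le\max\{e_q,7\eta_q\}+4\eta_q,\qquad t\in[T_q,T_{q+1}]. \tag{3.4}$$

The error at time $J$ is uniformly bounded. While $e_q>7\eta_q$, it decreases by at least $\eta_q/2$ per cycle. By (3.2), the inequality $e_q\le7\eta_q$ is therefore reached before an index that depends only on $J$. It then persists, because it implies

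$$e_{q+1}\le\tfrac{13}{2}\eta_q\le7\eta_{q+1}.$$

By (3.1) and (3.4), we have $\phi(t)|z(t)-\theta(t,x(t))|\le11/(j+1)$ on $[j,j+1]$ for all $j$ beyond a bound depending only on $J$. Thus the weighted error tends to zero robustly.

It remains to make the origin an equilibrium. Let $\zeta$ solve $\dot\zeta=F(t,\zeta)$ with $\zeta(0)=0$. This is the response to the solution $x\equiv0$, so $\phi(t)\zeta(t)\to0$. Replace $F(t,z)$ by

$$F(t,z+\zeta(t))-F(t,\zeta(t)).$$

This subtracts $\zeta$ from every solution, so it preserves RFC and robust convergence. Lemma 2.3 now gives (2.2).

If $\theta$ is robustly completely detectable, apply the construction to $\theta^*$ with $\phi\equiv1$. Both $z-\theta^*$ and $\theta^*-\theta$ tend to zero robustly, and Lemma 2.3 applies again. ◁

For autonomous plants on a fixed ball, a fixed accuracy does not require growing coefficients.

**Corollary 3.2** *Suppose that $f,h,\theta$ do not depend on $t$ and that $\theta$ is robustly completely observable. Let $R,\varepsilon>0$. There are $\delta>0$ and a smooth time-periodic system (1.3), with $F_i$, $\partial F_i/\partial z_i$ and $b_i$ bounded, that has the following property. If $|x(t)|\le R$ for all $t\ge0$, and (1.3) is driven by $h(x(t))+v(t)$ with $v$ measurable and $|v|\le\delta$, then $|z(t)-\theta(x(t))|\le\varepsilon$ for all sufficiently large $t$, whatever $z(0)$ is.*

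**Proof** Take $\eta=\min\{1,\varepsilon/(11\sqrt l)\}$. Choose a period over which $\theta$ varies by at most $\eta/3$ along the solutions considered. For each component, choose four pulses as above, with range $\max\{R,1\}$ and tolerance at most $\eta/3$.

By Gronwall's inequality, a sufficiently small noise changes the solutions of these pulses by at most $\eta/3$. Hence (W) holds for suitable $A$ and $B$. Since the plant is autonomous, the same cycle serves in every period. By (3.3) and (3.4), the error in each component is eventually at most $11\eta$. ◁

**Example 3.3 (A differentiator of any order with one state)** Let $y=u+v$, where $|u|,|u^{(m)}|,|u^{(m+1)}|\le1$ and $v$ is a measurable noise with $|v|\le\delta$. Fix a smooth $\rho\ge0$ with compact support in $(0,1)$ and integral one, and put $C_m:=\int|\rho^{(m)}|$.

For $0<\tau\le1/24$, let $w$ and $\tilde w$ equal $\rho(t/\tau)/\tau$ on $[0,3\tau]$. Extend them to $\Re$ by $w(t+3\tau)=w(t)$ and $\tilde w(t+3\tau)=-\tilde w(t)$. In (2.4), take $\eta=24\tau$, $B=1$ and $A=C_m\tau^{-m}+5$. The equation

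$$\dot z=(-1)^m\lambda w^{(m)}(t)\,y-\lambda w(t-\tau)S(z)+\frac{\eta\Lambda}{\pi}\tilde w(t-2\tau)\sin\frac{\pi z}{\eta} \tag{3.5}$$

is a succession of cycles of length $12\tau$, with $F_i=0$.

Suppose that $C_m\delta\le12\tau^{m+1}$. Integration by parts shows that the increment of each pulse is within $12\tau$ of a weighted average of $u^{(m)}$ over that pulse. This average is within $12\tau$ of the value of $u^{(m)}$ at the start of the cycle. Also, $|\xi|\le\eta+C_m\tau^{-m}+12\tau\le A$. Hence (W) holds, and (3.3), (3.4) give

$$|z(t)-u^{(m)}(t)|\le264\,\tau\qquad\text{for all sufficiently large }t.$$

For small $\delta>0$, the least admissible $\tau$ yields an error $O(\delta^{1/(m+1)})$. This is the familiar optimal order (compare [11]), since the noise can cancel either of the signals $\pm\delta\sin(\delta^{-1/(m+1)}t)$. ◁

We turn to lower bounds. They use the Borsuk–Ulam theorem: a continuous map from a sphere centered at $0\in\Re^q$ into $\Re^r$, with $r<q$, takes equal values at some pair of antipodal points [7].

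**Theorem 3.4** *Suppose that $h$ and $\theta$ do not depend on $t$ and are $C^1$ near the origin, and that the Jacobian of $(h,\theta)$ at the origin has rank $k+l$. Then there is $\phi_0\in K^+$ such that, for $\phi\ge\phi_0$, every $\phi$-estimator for $\theta$ has order at least $l$.*

**Proof** The implicit function theorem gives a continuous map $\iota$, defined near $0\in\Re^l$, with

$$\iota(0)=0,\qquad h(\iota(v))=0,\qquad \theta(\iota(v))=v.$$

Fix $d_0\in M_D$. Let $C(t)$ be a continuous function that bounds the Lipschitz constant of $f$ in $x$ on $[0,t]\times\{|x|\le1\}\times D$. By Gronwall's inequality, a solution with $|x(t)|<e^{-tC(t)}$ extends backward to time $0$ inside the unit ball.

We can therefore choose $\mu\in K^+$ such that, for $|v|=\mu(t)$, the point $\iota(v)$ is defined and is reached at time $t$ from a point of the unit ball at time $0$. This initial point depends continuously on $v$. Put $\phi_0:=1/\mu$.

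Suppose that a $\phi$-estimator with $\phi\ge\phi_0$ has order $r<l$. Start it from $z(0)=0$ along these solutions. For each $t$, its state $z(t)$ depends continuously on $v$, so some pair $v,-v$ gives the same $z(t)$. Both solutions have $y(t)=0$, so their estimates coincide.

The true values of $\theta$ are $v$ and $-v$, so one of the two errors is at least $\mu(t)$. Then (2.2) gives $1\le\sigma(\beta(0),t)$ for all $t$, a contradiction. ◁

When the measured and estimated functions are not independent, fewer than $l$ states may suffice. The next theorem identifies how many are needed. For a fixed $d_0\in M_D$, write $X_t:=x(t,0,\cdot\,;d_0)$. We shall use the following hypothesis.

**(H)** For some $d_0\in M_D$, each $X_t$ maps $\Re^n$ onto $\Re^n$, and $\sup\{|X_t^{-1}(x)|:t\ge0,\ |x|\le R\}<+\infty$ for every $R$.

**Theorem 3.5** *Let (1.1) be robustly completely observable, and let $\phi\in K^+$.*

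*(a) If $r$ virtual outputs suffice for $(\theta,\phi)$, then $\theta$ has a $\phi$-estimator of order $r$.*

*(b) The converse of (a) holds if $f$ is independent of $d$ and every solution extends backward to time $0$.*

*(c) Suppose that $h$ and $\theta$ do not depend on $t$. Then $\theta$ has a $\phi$-estimator of order $\nu(h,\theta)$. If (H) holds and $\phi\ge1$, it has none of smaller order.*

Under the hypotheses of the last sentence, the least order depends neither on the dynamics nor on the assigned rate.

**Proof** Let $R_j$ be as in the proof of Theorem 3.1.

(a) Let $g,P$ be as in Definition 2.7. By uniform continuity, there are $\delta_j>0$ such that

$$\phi(t)\,|P(t,h(t,x),z)-P(t,h(t,x),g(t,x))|\le\frac1{j+1} \tag{3.6}$$

whenever $t\in[j,j+1]$, $|x|\le R_j$ and $|z-g(t,x)|\le\delta_j$. Choose $\tilde\phi\in K^+$ with $\tilde\phi\ge1/\delta_j$ on $[j,j+1]$.

Since the system is robustly completely observable, so is $g$. Theorem 3.1 gives a $\tilde\phi$-estimator of order $r$ whose state $z$ estimates $g$. For bounded initial data, (3.6) then holds along all solutions for all large $j$. Together with the convergence of (2.7), this shows that $\phi|P(t,y,z)-\theta|$ tends to zero robustly. Lemma 2.3 proves (a).

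(b) Let (1.2) be a $\phi$-estimator, and assume for the moment only that every $X_t$ is onto. Define $g(t,x)$ to be the value $z(t)$ of the solution of (1.1), (1.2) that starts at time $0$ from $(X_t^{-1}(x),0)$, with input $d_0$. Continuous dependence of solutions shows that $g$ is continuous. Moreover, $g(t,0)=0$. By (2.2),

$$\phi(t)\,|P(t,h(t,x),g(t,x))-\theta(t,x)|\le\sigma\big(\beta(0)|X_t^{-1}(x)|,\,t\big). \tag{3.7}$$

Under the hypotheses of (b), every solution satisfies $X_t^{-1}(x(t))=X_{t_0}^{-1}(x_0)$. This is bounded for bounded initial data, so (2.7) tends to zero robustly.

(c) Let $g(s,x)$ and $P(s,y,z)$ attain $\nu(h,\theta)$. Choose a continuous function $s(t)\ge0$ so large that

$$\phi(t)\,|P(s(t),h(x),g(s(t),x))-\theta(x)|\le\frac1{j+1}$$

for $t\in[j,j+1]$ and $|x|\le R_j$. Then $\nu(h,\theta)$ virtual outputs suffice, and (a) applies.

Conversely, let (H) hold, let $\phi\ge1$, and consider a $\phi$-estimator of order $r$. The right-hand side of (3.7) tends to zero uniformly for bounded $x$. Hence $r\ge\nu(h,\theta)$. ◁

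The next example shows that a reduced-order state estimator need not exist.

**Example 3.6** Consider the system with a range measurement

$$\dot x_i=\alpha_ix_i,\quad \alpha_i:=2i-1,\quad i=1,\dots,n,\qquad y=|x-\mathbf 1|^2-n, \tag{3.8}$$

where $\mathbf 1=(1,\dots,1)'$. It is RFC and satisfies (H). We have

$$L^jh=\sum_{i=1}^n\big((2\alpha_i)^jx_i^2-2\alpha_i^jx_i\big).$$

The $2n$ numbers $\alpha_i,2\alpha_i$ are distinct. Inverting a Vandermonde matrix therefore expresses $x$ linearly in terms of $h,Lh,\dots,L^{2n-1}h$. So (3.8) is robustly completely observable, and Theorem 3.1 gives state estimators of order $n$ at every rate.

If $r<n$, any continuous map $g(s,\cdot):\Re^n\to\Re^r$ takes equal values at two points $\mathbf 1\pm v$ with $|v|=1$. The map $h$ does too. No function of $(h,g)$ can then be within distance less than one of both points. Thus $\nu(h,x)=n$, and by Theorem 3.5(c) there is no state estimator of order less than $n$.

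The conclusion is unchanged if all the functions $(x_i-1)(x_j-1)-1$ are measured as well, although each measurement then leaves at most two possible states. ◁

Finally, complete observability cannot be replaced by ordinary observability in Theorem 3.1.

**Example 3.7** Let $c:\Re\to\Re^n$ be smooth and $2$-periodic, vanish on $[1,2]$, and take each standard basis vector as a value on $(0,1)$. Consider

$$\dot x=0,\qquad y=c(t)'x,\qquad \theta=c(t-1)'x.$$

This system is observable on every interval of length two. Suppose that the scalar function $\theta$ has an estimator of order $r<n$, and start it from $z(0)=0$.

For each integer $j\ge0$, there are opposite unit initial states $\pm v$ that give the same $z(2j+1)$. On $[2j+1,2j+2]$ the output vanishes, so the two estimates agree. On the same interval, the true values of $\theta$ pass through $\pm v_i$ for every $i$. One of the errors therefore reaches $n^{-1/2}$, which contradicts (2.2) for large $j$. Every estimator for this scalar function has order at least $n$. ◁

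## 4. Conclusions

For the robustly forward complete systems and time-varying estimators considered in [8], the number of output derivatives places no lower bound on the order. One state for each robustly completely observable component suffices at every rate. Theorem 3.4 shows that this is optimal at fast rates under a rank condition, and Theorem 3.5 gives the exact least order under its hypotheses on the backward solutions.

We have not bounded the growth of the coefficients in the general construction. Nor have we determined the least order when consistent initialization is required.

## References

[1] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer", *SIAM J. Control Optim.* 45 (2006), 432–456.

[2] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers", *SIAM J. Comput.* 21 (1992), 54–58.

[3] M. Darouach, "Existence and design of functional observers for linear systems", *IEEE Trans. Automat. Control* 45 (2000), 940–943.

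[4] R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation", *Manuscripta Math.* 63 (1989), 469–478.

[5] M. Fliess, C. Join and H. Sira-Ramírez, "Non-linear estimation is easy", arXiv:0710.4486.

[6] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width", arXiv:1710.11278.

[7] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002, Section 2.B.

[8] I. Karafyllis and C. Kravaris, "Non-uniform in time state estimation of dynamical systems", arXiv:math/0612308.

[9] C. Kravaris, "On functional observability of nonlinear systems and the design of functional observers with assignable error dynamics", arXiv:2501.00167.

[10] C. Kravaris and S. Venkateswaran, "Functional observers with linear error dynamics for nonlinear systems", *Systems Control Lett.* 157 (2021).

[11] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control", *Internat. J. Control* 76 (2003), 924–941.

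[12] D. G. Luenberger, "Observers for multivariable systems", *IEEE Trans. Automat. Control* 11 (1966), 190–197.

[13] P. Reimann, "Brownian motors: noisy transport far from equilibrium", *Phys. Rep.* 361 (2002), 57–265.

[14] F. Rotella and I. Zambettakis, "Some new standpoints in the design of asymptotic functional linear observers", *ESAIM Proc. Surveys* 49 (2015), 102–114.

## Appendix

**Proof of Lemma 2.3:** Necessity is immediate. For sufficiency, let $Y(t)$ be the left-hand side of (2.2), and put

$$W(T,s,\tau):=\sup\{Y(t):t_0\le T,\ |(x_0,z_0)|\le s,\ t\ge t_0+\tau,\ d\in M_D\}.$$

By RFC and robust convergence, $W$ is finite and tends to zero as $\tau\to+\infty$.

We also have $W(T,s,0)\to0$ as $s\to0$. Indeed, robust convergence controls large times. On a bounded time interval, Gronwall's inequality, applied first to $x$ and then to $z$, shows that the solutions tend uniformly to zero with $s$.

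Choose a continuous non-decreasing $\beta\ge1$ such that $W(j+1,j/\beta(j),0)\le1/j$ for all integers $j\ge1$. Define

$$V(s,\tau):=\sup\{Y(t):\beta(t_0)|(x_0,z_0)|\le s,\ t\ge t_0+\tau,\ d\in M_D\}.$$

For every integer $J\ge\max\{s,1\}$, separating the cases $t_0\le J$ and $t_0>J$ gives

$$V(s,\tau)\le\max\{W(J,s,\tau),1/J\}.$$

Hence $V$ is finite and tends to zero both as $s\to0$ and as $\tau\to+\infty$. It is non-decreasing in $s$ and non-increasing in $\tau$. It is therefore bounded above by the $KL$ function

$$\sigma(s,\tau):=se^{-\tau}+\int_1^2\!\!\int_{\tau-1}^{\tau}V(us,\max\{v,0\})\,dv\,du.$$

This proves (2.2). ◁

**Proof of Lemma 2.5:** Given $s$ and $R$, RFC and the continuity of $f$ provide a constant $C$ such that

$$|x(t)-x(s)|\le C(t-s)\quad\text{for }t\in[s,s+1],\ |x(s)|\le R,\ d\in M_D. \tag{A1}$$

After a pulse ends, $\xi$ is constant. A pulse that achieves one tolerance therefore achieves every larger one, and we may assume $\varepsilon\le1$.

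*Step 1: limits and compositions.* A locally uniform limit of realizable functions is realizable, directly from the definition.

If $G_1$ and $G_2$ are realizable, so is $G_2(t,x,G_1(t,x,\xi))$. To see this, take $R'\ge R+C$ such that $R'\ge1+|G_1(s,x,\xi)|$ for $|x|,|\xi|\le R$. Realize $G_1$ at time $s$ with range $R$ and tolerance $\delta\le\varepsilon/2$. Then realize $G_2$ at time $s+\delta$ with range $R'$ and tolerance $\varepsilon/2$.

Together these form a pulse on $[s,s+\varepsilon]$, whose final value is within $\varepsilon/2$ of $G_2(s+\delta,x(s+\delta),\xi(s+\delta))$. By (A1) and uniform continuity, this is within $\varepsilon/2$ of the required value when $\delta$ is small.

*Step 2: monotone maps.* Every continuous non-decreasing function $H(\xi)$ is realizable. On a compact interval, $H$ is a uniform limit of smooth increasing diffeomorphisms of $\Re$, each equal to the identity outside a compact set. By Step 1, we may assume that $H$ is such a diffeomorphism.

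Let $\chi$ increase smoothly from $0$ to $1$ on $[s,s+\varepsilon]$ and be constant near the endpoints. The maps $H_t:=(1-\chi(t))\,\mathrm{id}+\chi(t)H$ are diffeomorphisms. They form the flow of the pulse

$$F(t,\xi)=\dot\chi(t)\,(H-\mathrm{id})(H_t^{-1}(\xi)),\qquad b=0.$$

In particular, constants are writable. So is the function $t$, because the time $s$ is fixed in Definition 2.4.

*Step 3: proof of (i).* Take $F=0$ and $b(t)=\rho(t)e_i$. Here $e_i$ is a standard basis vector, and $\rho\ge0$ is smooth, with integral one and compact support in $(s,s+\delta)$. By (A1), the increment of $\xi$ tends uniformly to $h_i(s,x(s))$ as $\delta\to0$.

*Step 4: proof of (ii).* By Step 1, sums and locally uniform limits of writable functions are writable. So are multiples by a constant $c\ne0$: replace $(F,b)$ by $(cF(t,\xi/c),cb)$, after adjusting the range and tolerance.

For products, let $g_1,g_2$ be writable, and put $\ell(\xi):=\log\max\{\xi,1\}$. Compose the following realizable operations, from left to right:

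$$\text{add }c,\quad \ell,\quad \text{add }g_1,\quad \exp,\quad \text{add }g_2,\quad \ell,\quad \text{add }(-g_1),\quad \exp,\quad \text{add }(-c).$$

On a given compact set of $(t,x,\xi)$, both arguments of $\ell$ exceed one if $c$ is large. The composition then equals

$$e^{-g_1}\big(e^{g_1}(\xi+c)+g_2\big)-c=\xi+e^{-g_1}g_2.$$

By Step 1, $e^{-g_1}g_2$ is writable. The same is therefore true of the locally uniform limit

$$g_1g_2=\lim_{\mu\to0}\frac{g_2-e^{-\mu g_1}g_2}{\mu}.$$

Thus the writable functions form a closed algebra containing $1$ and $t$. Statement (ii) follows from the Weierstrass approximation theorem.

*Step 5: proof of (iii).* Along every solution,

$$\frac{g(s+\tau,x(s+\tau))-g(s,x(s))}{\tau}=\frac1\tau\int_s^{s+\tau}Lg(t,x(t))\,dt.$$

By (A1) and the continuity of $Lg$, we can choose $\tau\le\varepsilon/3$ so that this quotient is within $\varepsilon/3$ of $Lg(s,x(s))$ for all $|x(s)|\le R$ and all $d$.

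Write $-g/\tau$ at time $s$, and then $g/\tau$ at time $s+\tau$, each with tolerance $\tau$ and a sufficiently large range. The total duration is $2\tau\le\varepsilon$, and the total error is at most $2\tau+\varepsilon/3\le\varepsilon$. This proves (iii).

Finally, each $y_{0,j}$ in (2.1) is writable by (i) and (ii). The function $Ly_{i-1,j}=a_jy_{i,j}-\varphi_{i,j}$ is independent of $d$. Induction using (ii) and (iii) shows that all the $y_{i,j}$ are writable. One more application of (ii) covers the components of $\Psi(t,h,\mathcal Dy)$. ◁

**Proof of Lemma 2.6:** Call $I_{3i}\cup I_{3i+1}\cup I_{3i+2}$ the $i$-th step. Let $\gamma\in\Gamma_i$ satisfy $\gamma\ge c+4\eta$, and let $\bar z$ be the solution of (2.5) that starts this step at $\gamma+\lambda\eta$. We claim that

$$\bar z\le\gamma+\eta\ \text{ during the step},\qquad \bar z\le(\gamma-\eta)+\lambda\eta\ \text{ at its end}. \tag{A2}$$

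On $I_{3i}$ we have $\bar z=\gamma+\lambda\xi$, where $\xi$ is the solution of the pulse from $\eta$. Indeed, (W) gives $|\lambda\xi|\le\eta/4$, so the terms belonging to other grid points vanish along this curve. At the end of $I_{3i}$, therefore,

$$\bar z\le\gamma+\lambda(c+2\eta).$$

On $I_{3i+1}$ the solution moves by at most $\lambda(B+4)\le\eta/4$. Thus $|\bar z-\gamma|\le\eta/2$, and so $\bar z\ge c+3\eta$. Since $|c+3\eta|\le B+3$, it follows that $S(\bar z)\ge c+3\eta$. At the end of this interval,

$$\bar z\le\gamma+\lambda(c+2\eta)-\lambda(c+3\eta)=\gamma-\lambda\eta.$$

On $I_{3i+2}$ put $u:=\pi(\bar z-\gamma)/\eta$. It starts in $[-\pi/2,-\pi\lambda]$ and satisfies $\dot u=\Lambda\rho_{3i+2}(t)\sin u$. Hence $u$ remains in $(-\pi,0)$, and $\tan(u/2)$ is multiplied by $e^\Lambda=\cot^2(\pi\lambda/2)$. At the end of the interval we have $\tan(u/2)\le-\cot(\pi\lambda/2)$, that is, $u\le-\pi(1-\lambda)$. This proves (A2).

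Now let $z$ be any solution, and let $\gamma$ be the least point of $\Gamma_0$ with $\gamma\ge c+E$. Then

$$z(T_0)\le\gamma<c+E+2\eta.$$

For $i=0,\dots,3$, the point $\gamma-i\eta$ belongs to $\Gamma_i$ and is at least $c+4\eta$. Solutions of (2.5) are unique, so they cannot cross. Applying (A2) four times gives

$$z(t)\le\gamma+\eta\le c+E+3\eta,\qquad z(T_1)\le\gamma-4\eta+\lambda\eta\le c+E-\tfrac32\eta.$$

The grids are symmetric and $S$ is odd. Hence $-z$ solves the cycle with pulses $(-F_i(t,-\xi),-b_i)$, which satisfy (W) with $-c$ in place of $c$. The same argument gives the lower bounds in (2.6). ◁
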